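# Minimax Prediction Sets for New Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how small prediction sets can be if they must cover a $1-\alpha$ fraction of the examples in a new environment with probability $1-\delta$. Suppose we have $m$ large training environments whose covariate laws lie within $\chi^2$-divergence $\kappa-1$ of their average. We assume no model and no smoothness, and the law of the bounded response may vary arbitrarily between environments. The shortest valid band of intervals can nevertheless be learned, and the optimal excess length is $(\kappa/m)^{1/3}$. With $k$ labels from the new environment it is $\sqrt{\kappa/m}+\min\{(\kappa/m)^{1/3},k^{-1/2}\}$. We also find the rate for $n$ examples per environment and a model of VC dimension $d$. It has four regimes and is slower than the rate for marginal coverage. One algorithm attains all of these rates without knowing $\kappa$, and it has finite-sample coverage under exchangeability alone.

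## 1. Introduction

Conformal prediction [22] turns any fitted model into prediction sets with valid coverage for exchangeable data. When data arrive from several environments, such as electrodes, camera traps or hospitals, average coverage is a weak guarantee, because a method can meet it while failing badly at many sites. Duchi, Gupta, Jiang and Sur [7] therefore ask for $(\alpha,\delta)$-coverage: with probability $1-\delta$, the sets should cover a $1-\alpha$ fraction of a new environment. They give split-conformal and jackknife methods with this property.

Their work leaves open how large such sets have to be. The sets in their experiments are often wide, and they shrink them using a few labels from the test environment. Their consistency theorems give convergence, without a rate, to the best member of a fixed nested family, which need not be the best valid band. We ask whether the best band can be learned at all, how many environments this takes, and what test labels are worth.

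### 1.1 Problem Setting

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. We measure sets by a probability measure $\lambda$ on $\mathcal Y$. Prediction sets belong to a family $\mathcal I$ of shapes that contains $\mathcal Y$ and has VC dimension at most $v\ge1$. Our main example, *the interval case*, is the family of closed subintervals of $[0,1]$ with Lebesgue measure, for which $v=2$. In classification, $\mathcal I$ may contain all label sets, and $v$ is then the number of labels.

A *band* is a map $C:\mathcal X\to\mathcal I$ with measurable graph. A *randomized band* $C(x,U)$ also uses a uniform variable $U$, drawn afresh for each example.

Environments $P^1,\dots,P^{m+1}$ are laws on $\mathcal X\times\mathcal Y$, drawn i.i.d. from $\mu$, with $m\ge3$. Each gives $n$ *main* observations and $k$ *pilot* observations, all i.i.d. given the environment, where $0\le k\le n$. A *procedure* sees the first $m$ environments and the pilot sample of environment $m+1$. It returns a randomized band $\widehat C$, possibly chosen at random. Writing $(X_j,Y_j)$ for the main observations of environment $m+1$, its size and failure probability are

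$$
\ell(\widehat C)=\mathbb E\,\lambda\big(\widehat C(X_1,U_1)\big),\qquad
F(\widehat C)=\mathbb P\Big(\frac1n\sum_{j=1}^n 1\{Y_j\notin \widehat C(X_j,U_j)\}>\alpha\Big).
$$

We use the same notation for fixed bands.

**Definition 1** ([7]). A procedure has *$(\alpha,\delta)$-coverage* if $F(\widehat C)\le\delta$.

A *model* $\mathcal C$ is a nonempty countable class of bands whose graphs have VC dimension at most $d\ge1$. The benchmark is

$$
\ell^\star(\mu,\mathcal C)=\inf\{\ell(C):C\in\mathcal C,\ F(C)\le\delta\},
$$

with the value $1$ if no band qualifies. Section 4 removes the model.

**Definition 2.** Let $\bar P_X=\int P_X\,d\mu(P)$ and $\kappa\in[1,\infty]$. We write $\mu\in\mathcal M_\kappa$ if $1+\chi^2(P_X\|\bar P_X)\le\kappa$ for $\mu$-almost every $P$.

This is the standing assumption in the consistency examples of [7, Section 6]. It restricts only the covariates. The laws of $Y$ given $X$ in different environments may be mutually singular.

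Our rates are expressed through

$$
q=\max\Big\{1,\min\Big\{n,\frac d{v\kappa}\Big\}\Big\},\qquad \Delta=\min\Big\{1,\frac d{mq}\Big\}.
$$

Here $q$ is the effective number of observations per environment. When $v\kappa\le d$ and $\Delta<1$, we have $\Delta\asymp v\kappa/m+d/(mn)$. Always $\Delta\ge1/m$. Define

$$
r_0=\min\{\Delta^{1/3},\,q^{1/4}\Delta^{1/2}\},\qquad
r_k=\max\big\{\Delta^{1/2},\,\min\{r_0,k^{-1/2}\}\big\},
$$

with $0^{-1/2}=\infty$. Throughout, $\alpha,\delta\in(0,1)$ are fixed and $L=\log(em)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $(\alpha,\delta)$. The letter $c$ denotes a universal constant that may change between appearances.

### 1.2 Main Contributions

1. We give an algorithm with distribution-free $(\alpha,\delta)$-coverage and size at most $\ell^\star+O(r_kL^2)$, for all values of the parameters (Theorems 1 and 2).

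2. We prove lower bounds for all valid interval procedures (Theorem 3). For $k=0$ and $q$ at least a large multiple of $L$, the minimax excess length is as follows, up to logarithms.

   | | $q\le\Delta^{-2/3}$ | $q\ge\Delta^{-2/3}$ |
   |---|---|---|
   | $n\le d/\kappa$ | $n^{1/4}\sqrt{d/(mn)}$ | $(d/(mn))^{1/3}$ |
   | $n\ge d/\kappa$ | $(\kappa d)^{1/4}/\sqrt m$ | $(\kappa/m)^{1/3}$ |

3. For large environments, we compete with *all* measurable bands and find the optimal rate for every number of test labels (Theorem 4). Calibrating a family fitted to the pooled data can remain a constant away from this benchmark (Proposition 3).

4. The minimax rate for marginal coverage is $\Delta^{1/2}$ (Proposition 2). This gives the price of the stronger guarantee, which [7] examines experimentally.

### 1.3 Related Work

Dunn et al. [8] and Lee et al. [14] obtain marginal coverage for hierarchical data, and Mallick et al. [17] add observations from the test group. Park et al. [18] give a guarantee close to Definition 1 for meta-learning. Optimal set size has been studied for a single distribution [15, 19] and, by Yang and Jin [23], for a fixed list of observed sources. We know of no earlier minimax rate for size under $(\alpha,\delta)$-coverage.

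The closest results concern domain generalization. Eastwood et al. [10] bound quantiles of the risk across domains, with slack in both the risk and the quantile level. Tsibulsky et al. [20] seek small sets that cover in most new domains. They show that the relevant VC dimension is infinite even for linear predictors, and obtain bounds for conditionally Gaussian domains. Dwork, Hu and Shao [9] characterize the number of domains needed when one hypothesis succeeds on every domain with a margin. We assume neither a margin nor a band that succeeds everywhere, and we relax neither $\alpha$ nor $\delta$.

Several ingredients are borrowed. Passing from fat-shattering to generalization follows Bartlett [5], and Lauer [13] uses margins in scenario optimization. Our chaining argument uses offset processes as in Liang et al. [16]. Validating a one-parameter path of solutions on held-out data appears in Lam and Qian [12]. The last step of the algorithm is a form of conformal risk control [3], and the use of pilot labels follows [7]. The lower bounds use Assouad's method.

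## 2. A method with optimal size

### 2.1 Overlap limits overfitting to environments

We use a standard consequence of Dudley's and Haussler's bounds [21, Corollary 2.2.8 and Theorem 2.6.4]. Let $\mathcal A$ have VC dimension at most $V\ge1$, and let $\sigma_i$ be independent random signs. Then for all points $z_i$ and reals $a_i$,

$$
\mathbb E\sup_{A\in\mathcal A}\Big|\sum_i\sigma_ia_i1\{z_i\in A\}\Big|\le c\Big(V\sum_ia_i^2\Big)^{1/2}.\tag{1}
$$

Viewed as functions of the environment, even the class of all bands is small.

**Proposition 1.** *If $1+\chi^2(P^i_X\|\bar P_X)\le\kappa$ for $i\le s$, then, with the supremum over all bands,*

$$
\mathbb E\sup_C\Big|\sum_{i=1}^s\sigma_iP^i(Y\notin C(X))\Big|\le c\sqrt{v\kappa s}.
$$

*Proof.* There are finitely many sign vectors, so it suffices to treat finitely many bands. Let $f_i=dP_X^i/d\bar P_X$. The left side is at most

$$
\int\mathbb E\sup_C\Big|\sum_i\sigma_if_i(x)\,P^i(Y\notin C(x)\mid X=x)\Big|\,d\bar P_X(x).
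$$

For fixed $x$, every $C(x)$ lies in $\mathcal I$. Draw $Y_i\sim P^i(\cdot\mid X=x)$ independently. By Jensen's inequality and (1), the integrand is at most $c(v\sum_if_i(x)^2)^{1/2}$. Now apply Jensen's inequality again and use $\int f_i^2\,d\bar P_X\le\kappa$. ∎

A similar exchange of supremum and sum underlies sampling bounds for the cut norm [2]. The proposition implies that at most $cv\kappa/\gamma^2$ environments can be shattered with margin $\gamma$.

A standard margin bound would now balance $\gamma$ against $\sqrt\Delta/\gamma$ and give the rate $\Delta^{1/4}$. We do better because an *optimized* band rarely fails narrowly. If it often did, a slight enlargement would improve it.

### 2.2 The algorithm

To *inflate* a band by $u\in[0,1]$ is to replace its output by $\mathcal Y$ with probability $u$, independently for each example. Thus $C^u(x,U)$ equals $\mathcal Y$ if $U\le u$ and $C(x)$ otherwise. Let

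$$
\mathcal C^+=\{C^u:C\in\mathcal C,\ u\in[0,1]\}.
$$

Inflating $C^u$ by $w$ gives $C^{u+(1-u)w}$ in law, and adds at most $w$ to the size.

Let $S_i$ be the main sample of environment $i$ with uniforms attached, and let $p_C(S_i)$ be the fraction of it that $C$ misses. A *rule* $R$ maps a pilot sample to a randomized band, possibly at random. A band is a rule that ignores the pilot.

For a set $D_s$ of training environments, $\widehat\ell_s(R)$ is the average size of $R$ on their main samples, and $\widehat F_s(R)$ is the fraction of them on which $R$ fails. Both are averaged over the randomization in $R$.

> **Algorithm 1: Inflate, mix and calibrate**
>
> **Input:** samples from environments $1,\dots,m$; levels $\alpha,\delta$; model $\mathcal C$.
>
> Fix disjoint folds $D_1,D_2,D_3$ of $N=\lfloor m/3\rfloor$ environments each.
>
> **For** $t\in\mathcal T=\{0,\frac1{\delta m},\frac2{\delta m},\dots,\frac1\delta\}$:
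>
> 1. Find $C_t\in\mathcal C^+$ minimizing $\widehat\ell_1+t\widehat F_1$ to within $1/m$. List as candidates its inflations by $0,\frac1m,\dots,1$.
> 2. If $k\ge1$, put $g_t(p)=\min\{t,2(p-\alpha)_+/\alpha\}$. Find $\widetilde C_t\in\mathcal C^+$ minimizing $\widehat\ell_1(C)+\frac1N\sum_{i\in D_1}\mathbb E_U\,g_t(p_C(S_i))$ to within $1/m$. List the following candidate rule. Compute the miss fraction $\tilde p$ of $\widetilde C_t$ on the pilot sample, and set $w=2(\tilde p+2\sqrt{L/k}-\alpha)_+/\alpha$. If $w\le t$, inflate $\widetilde C_t$ by $\min\{w,1\}$. Otherwise leave it unchanged.
>
> **Mix:** find a mixture $\widehat\pi$ of the candidates minimizing $\widehat\ell_2+(\widehat F_2-\delta)_+/\delta$.
>
> **Calibrate:** set $\rho=\min\{1,\ \delta(N+1)/(1+N\widehat F_3(\widehat\pi))\}$.
>
> **Return** a candidate drawn from $\widehat\pi$ with probability $\rho$, and the constant band $\mathcal Y$ otherwise.

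**Theorem 1.** *Algorithm 1 has $(\alpha,\delta)$-coverage whenever the data sets of the $m+1$ environments are exchangeable, with arbitrary dependence inside each one.*

See Appendix A for the proof. To state the size bound, define the penalized size

$$
J(R)=\ell(R)+(F(R)-\delta)_+/\delta.
$$

**Theorem 2.** *For every $\mu\in\mathcal M_\kappa$, the output of Algorithm 1 satisfies*

$$
\ell(\widehat C)-\ell^\star(\mu,\mathcal C)\ \le\ \ell(\widehat C)-\inf_{C\in\mathcal C^+}J(C)\ \lesssim\ r_kL^2 .
$$

See Appendix B for the proof. The algorithm uses none of $\kappa$, $v$ and $d$.

## 3. Lower bounds

We now work in the interval case. The minimax excess length is

$$
\mathfrak M_k=\sup_{\mathcal X,\,\mathcal C}\ \inf_{\widehat C}\ \sup_{\mu\in\mathcal M_\kappa}\big\{\ell(\widehat C)-\ell^\star(\mu,\mathcal C)\big\}.
$$

The first supremum is over models of dimension at most $d$. The infimum is over procedures with $(\alpha,\delta)$-coverage throughout $\mathcal M_\kappa$. They may know $\kappa$ and may return bands outside $\mathcal C$.

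**Theorem 3.** *There is a constant $A_0=A_0(\alpha,\delta)\ge1$ such that the following hold.*

*(a) If $q\ge A_0L$, then $\mathfrak M_0\gtrsim r_0/L^{1/4}$.*

*(b) If $q\ge A_0(L/r_k^2+k/r_k)$, then $\mathfrak M_k\gtrsim r_k$. This holds even for procedures that see all $n$ test covariates and choose their $n$ intervals jointly.*

See Appendix C for the proof. Since $r_k\ge m^{-1/2}$, the condition in (b) holds whenever $q\ge A_0(mL+k\sqrt m)$.

For comparison, define $\mathfrak M^{\rm marg}$ like $\mathfrak M_0$, but constrain both the procedure and the benchmark by marginal coverage, $\mathbb P(Y_1\notin\widehat C(X_1,U_1))\le\alpha$.

**Proposition 2.** *For all $m,n,d,\kappa$, we have $\mathfrak M^{\rm marg}\asymp\Delta^{1/2}$.*

See Appendix C.4 for the proof. Under marginal coverage, excess length $\varepsilon$ therefore takes about $(d/q)\varepsilon^{-2}$ environments. Up to logarithms, $(\alpha,\delta)$-coverage multiplies this number by $\min\{1/\varepsilon,\sqrt q\}$.

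## 4. Consistency without a model

In the applications of [7], environments are few and large. For this regime we compare with all bands $C$ that have measurable endpoints:

$$
\ell^\star_\infty(\mu)=\inf\Big\{\ell(C):\ \mu\{P:P(Y\notin C(X))>\alpha\}\le\delta\Big\}.
$$

**Theorem 4.** *Consider the interval case with $\mathcal X$ infinite. Fix $m\ge3$, $k\ge0$ and $1\le\kappa\le m$, and put*

$$
r=\sqrt{\kappa/m}+\min\{(\kappa/m)^{1/3},\,k^{-1/2}\}.
$$

*(a) There are finite models $\mathcal C_n$, depending only on $\mathcal X$, for which Algorithm 1 satisfies*

$$
\limsup_{n\to\infty}\ell(\widehat C)-\ell_\infty^\star(\mu)\lesssim rL^2\quad\text{for every }\mu\in\mathcal M_\kappa .
$$

*(b) For every sequence of procedures with $(\alpha,\delta)$-coverage on $\mathcal M_\kappa$, some $\mu\in\mathcal M_\kappa$ has*

$$
\limsup_{n\to\infty}\ell(\widehat C)-\ell_\infty^\star(\mu)\gtrsim r.
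$$

Up to logarithms, test labels do not change the worst-case rate until $k$ reaches $(m/\kappa)^{2/3}$. They restore the square-root rate at $k\approx m/\kappa$, and further labels do not improve it.

In the consistency examples of [7], the limiting nested family is determined by the pooled law $\int P\,d\mu(P)$, through its conditional mean, quantiles or class probabilities. No family of this kind reaches $\ell^\star_\infty$ in general.

**Proposition 3.** *Let $\delta<1/2$. There are $\mu_0,\mu_1\in\mathcal M_1$ with the same pooled law and $\ell_\infty^\star(\mu_0)=\ell_\infty^\star(\mu_1)=0$ that have the following property. For any nested family of bands, under one of the two laws, every member satisfying the constraint in $\ell^\star_\infty$ has size $\gtrsim1$.*

Appendix D proves both results.

## 5. Discussion and conclusions

The results separate two resources. Model complexity can be paid for with examples from the environments already collected. Covariate shift can be paid for only with more environments. Once $n$ exceeds $d/\kappa$, further examples per environment do not improve the rate. Proposition 3 adds that environment labels are needed when fitting, as well as when calibrating.

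The theory has limits. The upper and lower bounds differ by powers of $\log m$. For finite $n$ and $d$, the lower bound with test labels requires the condition in Theorem 3(b). We have not optimized the dependence on $\alpha$ and $\delta$. The parameter $\kappa$ is large when covariates nearly identify the environment, although Theorem 3 shows that this cost is unavoidable. Finally, Algorithm 1 is randomized and its first step is nonconvex. Theorem 1 holds for any heuristic solver, but we do not know whether the optimal size can be attained in polynomial time.

## Appendix A. Coverage proof

Condition on the data in $D_1\cup D_2$. Let $F_i\in[0,1]$ be the probability, over its own randomization, that $\widehat\pi$ fails on the data of environment $i$. The $F_i$ with $i\in D_3\cup\{m+1\}$ are exchangeable, and the band $\mathcal Y$ never fails. Hence, with $0/0=0$,

$$
F(\widehat C)=\mathbb E[\rho F_{m+1}]\le\delta\,\mathbb E\,\frac{(N+1)F_{m+1}}{F_{m+1}+\sum_{i\in D_3}F_i}\le\delta .\qquad∎
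$$

## Appendix B. Proof of Theorem 2

The first inequality follows from the definition of $J$. The second is trivial if $\Delta=1$, so assume $\Delta=d/(mq)<1$. We use Hoeffding's and McDiarmid's inequalities, symmetrization and contraction in their standard forms [6].

Regard $(X,U)$ as the covariate, which leaves $\kappa$ unchanged. By Sauer's lemma, $\mathcal C^+$ induces at most $(8d+1)(8e)^d<2^{8d}$ patterns on $8d$ points. It therefore has dimension below $8d$. Suprema over $\mathcal C^+$ may be restricted to rational $u$, so they are measurable.

Put $a=\lfloor\alpha n\rfloor$ and $Z_C(S)=p_C(S)-a/n$. Then $C$ fails on $S$ exactly when $Z_C(S)>0$.

### B.1 Covering numbers

**Lemma 1.** *For a set $I$ of $s$ environments, let $G_I=\mathbb E_\sigma\sup_{C\in\mathcal C^+}|\sum_{i\in I}\sigma_ip_C(S_i)|$. Conditionally on the laws $P^i$, we have $\mathbb EG_I\le c\sqrt{sd/q}$.*

*Proof.* Split $p_C(S_i)$ into its conditional mean and a remainder. The means contribute at most $c\sqrt{v\kappa s}$, by Proposition 1. Symmetrizing the $sn$ independent observations and applying (1) bounds the contribution of the remainders by $c\sqrt{ds/n}$.

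Alternatively, $p_C(S_i)$ is the mean of the miss indicator at a random point of $S_i$. Jensen's inequality and (1) then give $G_I\le c\sqrt{ds}$. The claim follows because $d/q=\min\{d,\max\{v\kappa,d/n\}\}$. ∎

Apply the lemma with the responses replaced by independent draws from $\lambda$. The miss probability at $x$ is then $1-\lambda(C(x))$. Jensen's inequality and symmetrization give

$$
\mathbb E\sup_{C\in\mathcal C^+}|\widehat\ell_1(C)-\ell(C)|\lesssim\sqrt\Delta.\tag{2}
$$

**Lemma 2.** *Take samples from $2N$ independent environments. Let $\mathcal N(\gamma)$ be the covering number, in supremum norm at radius $\gamma$, of the vectors $(p_C(S_i))_{i\le2N}$ with $C\in\mathcal C^+$. For $1/m\le\gamma\le1$,*

$$
\mathbb E\log(2\mathcal N(\gamma))\le cL^2d\,\min\{1,1/(q\gamma^2)\}.
$$

*Proof.* By Haussler's bound, the graphs of $\mathcal C^+$ have a cover of size $(cm/\gamma)^{cd}$ at radius $\gamma/m$ in $L_1$ of the pooled empirical measure. This gives a $\gamma$-cover of our vectors. Hence $\log(2\mathcal N(\gamma))\le cdL$, which suffices when $q\gamma^2\le64L$.

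Now suppose $q\gamma^2>64L$. Call $I$ *shattered* if there are levels $z_i$ such that, for every sign vector $\sigma$, some $C$ satisfies $\sigma_i(p_C(S_i)-z_i)\ge\gamma/4$ for all $i\in I$. Let $V$ be the largest size of a shattered set. The bound of Alon et al. [1] (see also [4, Theorem 12.8]) states that

$$
\log\mathcal N(\gamma)\le c(1+V)\log^2(em/\gamma).
$$

A shattered set of size $s$ has $G_I\ge s\gamma/4$. By Lemma 1, we can choose an integer $1\le s\le cd/(q\gamma^2)$ for which $\mathbb EG_I\le s\gamma/8$ given the laws $P^i$. Each of the $sn$ observations changes $G_I$ by at most $1/n$. McDiarmid's inequality gives

$$
\mathbb P(I\text{ is shattered})\le e^{-sn\gamma^2/32}\le e^{-2sL}.
$$

There are at most $m^s$ sets of size $s$, so $\mathbb P(V\ge s)\le1/m$. Since $V\le m$, we get $\mathbb EV\le s+1$, and the claim follows. ∎

### B.2 An optimized band rarely fails narrowly

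Let $\widehat P$ be the empirical law of the samples $S_i$, $i\in D_1$. Note that $C_t$ does not depend on the uniforms attached to them.

**Lemma 3.** *For every $t\in\mathcal T$ and $\gamma>0$,*

$$
t\,\mathbb E_U\widehat P(0<Z_{C_t}\le\gamma)\le2\gamma/\alpha+2/m.
$$

*Proof.* Inflate $C_t$ by $w=\min\{1,\gamma/\alpha\}$. This adds at most $w$ to $\widehat\ell_1$ and creates no failures.

Consider a sample with $K$ misses, where $0<K-a\le\gamma n$. Inflation removes $\mathrm{Bin}(K,w)$ of them. If $w=1$, it removes all. Otherwise $Kw\ge\gamma n\ge K-a$, because $K>\alpha n$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [11]. So the failure disappears with probability at least $1/2$.

The criterion $\widehat\ell_1+t\widehat F_1$ thus decreases by at least $\frac t2\mathbb E_U\widehat P(0<Z_{C_t}\le\gamma)-w$. By the choice of $C_t$, this is at most $1/m$. ∎

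### B.3 Chaining

Let $\gamma_j=2^{-j}$. Let $j_*$ be the largest $j\ge0$ with $\gamma_j\ge r_0$, and put $\gamma_*=\gamma_{j_*}<2r_0$.

**Lemma 4.** *Let $S$ be a sample from a new environment. There is a function $\zeta_0\ge0$ of the data in $D_1$, with $\mathbb E\zeta_0\lesssim r_0L^2$, such that for all $t\in\mathcal T$,*

$$
t\,\mathbb P(Z_{C_t}(S)>4\gamma_*\mid D_1)\le t\widehat F_1(C_t)+\zeta_0.
$$

*Proof.* Generate $N$ pairs of independent samples. Toss fair coins to assign one member of each pair to $D_1$. Let $P'$ be the empirical law of the other members.

Before tossing the coins, choose minimal $\gamma_j$-covers of the functions $Z_C$ on these $2N$ samples. For $C\in\mathcal C^+$, let $Z^j$ be a cover element within $\gamma_j$ of $Z_C$, and put $A_j=\{Z^j>3\gamma_j\}$. Then

$$
\{Z_C>4\gamma_j\}\subset A_j\subset\{Z_C>2\gamma_j\}.
$$

It follows that $\emptyset=A_0\subset A_1\subset\cdots$, and that $H_j=A_j\setminus A_{j-1}$ lies in $\{0<Z_C\le8\gamma_j\}$. Moreover,

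$$
P'(Z_C>4\gamma_*)-\widehat P(Z_C>0)\le\sum_{j=1}^{j_*}(P'-\widehat P)H_j.\tag{3}
$$

For $1\le j\le j_*$, set

$$
b_j=\big(\Delta\min\{q\gamma_j,1/\gamma_j\}\big)^{1/2}.
$$

We have both $b_j\le q^{1/4}\Delta^{1/2}$ and $b_j\le(\Delta/r_0)^{1/2}$. One of these bounds equals $r_0$, so $b_j\le r_0\le\gamma_j$. The $b_j$ form two geometric progressions with ratios $2^{\pm1/2}$, so $\sum_jb_j\le7r_0$. Put $\omega_j=b_j/(2\gamma_j)\le1/2$.

As $C$ varies, $H_j$ ranges over at most $\mathcal N(\gamma_j)\mathcal N(\gamma_{j-1})$ sets. Let $W_j$ be the maximum of

$$
(P'-\widehat P)H-\omega_j(P'+\widehat P)H
$$

over these sets and the empty set.

For fixed $H$, we have $N(P'-\widehat P)H=\sum_i\sigma_ia_i$, where the $\sigma_i$ are the coins and $\sum_i a_i^2\le N(P'+\widehat P)H$. Hence the exponential of $2\omega_jN$ times the displayed quantity has mean at most one. Summing over $H$ and using Jensen's inequality and Lemma 2,

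$$
\mathbb EW_j\le\frac{\mathbb E\log\big(1+\mathcal N(\gamma_j)\mathcal N(\gamma_{j-1})\big)}{2\omega_jN}\lesssim\frac{L^2b_j^2}{\gamma_j\omega_j}=2L^2b_j.
$$

The definition of $W_j$ rearranges to give

$$
(P'-\widehat P)H_j\le4\omega_j\widehat PH_j+2W_j.
$$

Substitute this into (3) with $C=C_t$, multiply by $t\le1/\delta$, and average over $P'$ and the uniforms. Lemma 3 bounds $4\omega_jt\,\mathbb E_U\widehat PH_j$ by $4\omega_j(16\gamma_j/\alpha+2/m)\le36b_j/\alpha$. The lemma follows with

$$
\zeta_0=\sum_{j=1}^{j_*}\Big(\frac{36b_j}\alpha+\frac2\delta\,\mathbb E[W_j\mid D_1]\Big).\qquad∎
$$

### B.4 The candidates

In the rest of this appendix, $\ell$, $F$ and $J$ of a fitted rule are conditional on the data used to fit it.

**Lemma 5.** *Fix $C^\circ\in\mathcal C^+$. There is a function $\zeta\ge0$ of the data in $D_1$, with $\mathbb E\zeta\lesssim r_kL^2$, such that for each $t\in\mathcal T$ some candidate $R$ satisfies*

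$$
\ell(R)+tF(R)\le\ell(C^\circ)+tF(C^\circ)+\zeta.\tag{4}
$$

*Proof.* We give two choices of $\zeta$ and take the smaller.

*Without the pilot.* Let $R$ inflate $C_t$ by $w$, the least multiple of $1/m$ that is at least $\min\{1,32L\gamma_*/\alpha\}$. Then $w\lesssim r_0L$.

Suppose $C_t$ has $K$ misses on a sample, with $1\le K-a\le4\gamma_*n$. If $w<1$, the number of misses removed is binomial with mean $Kw\ge8L(K-a)$. By Chernoff's bound, it falls below $K-a$ with probability at most $e^{-L}$. If $w=1$, all misses are removed. Thus

$$
F(R)\le\mathbb P(Z_{C_t}(S)>4\gamma_*\mid D_1)+1/m.
$$

By Lemma 4 and the choice of $C_t$,

$$
\ell(R)+tF(R)\le\widehat\ell_1(C^\circ)+t\widehat F_1(C^\circ)+\sup_{\mathcal C^+}|\widehat\ell_1-\ell|+\zeta_0+w+\frac{2}{\delta m}.
$$

Now use (2) and $\mathbb E|\widehat F_1(C^\circ)-F(C^\circ)|\le N^{-1/2}$. This gives (4) with $\mathbb E\zeta\lesssim r_0L^2$.

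*With the pilot.* Let $k\ge1$ and $\varepsilon=\sqrt{L/k}$. We prove (4) with $\mathbb E\zeta\lesssim\sqrt{\Delta L}+\varepsilon$. This is trivial unless $\varepsilon\le\alpha/2$, which we assume.

Let $R$ be the rule of step 2, and let $p$ be the miss probability of $\widetilde C_t$ in the new environment. Except with probability $e^{-2L}$, we have $p\le\tilde p+\varepsilon$. On that event, $p(1-w)_+\le\alpha-\varepsilon$. This is clear if $p\le\alpha-\varepsilon$. Otherwise $p>\alpha/2$, so

$$
pw\ge\tilde p+2\varepsilon-\alpha\ge p+\varepsilon-\alpha.
$$

On the same event, if $w\le t$, the main sample therefore fails with probability at most $e^{-2n\varepsilon^2}\le e^{-2L}$.

The rule pays at most $w$ in size when $w\le t$, and at most $t$ for failure when $w>t$. Also $\min\{w,t\}=g_t(\tilde p+2\varepsilon)$, the function $g_t$ is $2/\alpha$-Lipschitz, and $\mathbb E|\tilde p-p_{\widetilde C_t}(S)|\le k^{-1/2}$. Therefore

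$$
\ell(R)+tF(R)\le\ell(\widetilde C_t)+\mathbb E\big[g_t(p_{\widetilde C_t}(S))\mid D_1\big]+O(\varepsilon+1/m).
$$

Let

$$
\Gamma_t=\sup_{C\in\mathcal C^+}\big|\widehat Pg_t(p_C)-\mathbb Eg_t(p_C(S))\big|.
$$

Symmetrization, contraction and Lemma 1 give $\mathbb E\Gamma_t\lesssim\sqrt\Delta$. Since $0\le g_t\le1/\delta$, McDiarmid's inequality gives $\mathbb E\max_{t\in\mathcal T}\Gamma_t\lesssim\sqrt{\Delta L}$. Averaging over the uniforms does not increase this bound.

By (2) and the choice of $\widetilde C_t$, we may thus replace $\widetilde C_t$ by $C^\circ$ above, for all $t$ at once, at an expected cost $O(\sqrt{\Delta L})$. Finally, $g_t(p)\le t1\{p>\alpha\}$, so $\mathbb Eg_t(p_{C^\circ}(S))\le tF(C^\circ)$.

The lemma follows because $\min\{r_0,\sqrt\Delta+k^{-1/2}\}\le2r_k$. ∎

### B.5 Mixing and calibration

By the minimax theorem, with $\pi$ ranging over mixtures of candidates,

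$$
\min_\pi J(\pi)=\max_{0\le t\le1/\delta}\ \min_R\{\ell(R)+t(F(R)-\delta)\}\le J(C^\circ)+\zeta+\frac1{\delta m}.
$$

The inequality uses Lemma 5 and the fact that the inner minimum is 1-Lipschitz in $t$.

There are at most $(m+2)^2$ candidates. On $D_2$, their sizes and failure probabilities, and hence those of all mixtures, are estimated with expected maximal error $O(\sqrt{L/m})$. So $\mathbb EJ(\widehat\pi)\le J(C^\circ)+O(r_kL^2)$.

The definition of $\rho$ gives

$$
1-\rho\le\frac1\delta\Big(\frac{1+N\widehat F_3(\widehat\pi)}{N+1}-\delta\Big)_+ .
$$

Given $D_1$ and $D_2$, the right side has mean at most $(F(\widehat\pi)-\delta)_+/\delta+O(m^{-1/2})$. Consequently

$$
\ell(\widehat C)\le\mathbb E[\ell(\widehat\pi)+1-\rho]\le J(C^\circ)+O(r_kL^2).
$$

Take the infimum over $C^\circ$. ∎

## Appendix C. Proofs for Section 3

### C.1 The construction

We build laws under which a band of length zero is valid but uses essentially the whole failure budget $\delta$. A procedure cannot identify this band, so it suffers extra failures and must offset them with length.

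Set

$$
h=\tfrac12\min\{\alpha,1-\alpha\},\qquad\nu_0=\alpha-h/2,\qquad c_0=\tfrac18\min\{h,\delta,1-\delta\}.
$$

Let $B=\lfloor\min\{\kappa,d\}\rfloor$ and $M=\lfloor d/B\rfloor$. Then $M\ge q$ and $BM\ge d/2$.

The covariate space consists of a point $0$ and $B$ blocks of $M$ *cells* each. For $\theta\in\{0,1\}^{BM}$, let $C_\theta(0)=\{0\}$, and let $C_\theta(x)=\{\theta_x\}$ at each cell $x$. These bands have length zero and form a model of dimension at most $d$.

Given a block $b$, bits $\xi_x$ for its cells, and a noise level $\nu\in[\alpha-h,\alpha]$, an environment generates each observation as follows.

- With probability $h$, $X$ is a uniform cell of block $b$ and $Y=\xi_X$.
- With probability $\nu$, the observation is *noisy*: $X=0$ and $Y$ is uniform on $[0,1]$.
- Otherwise $X=0$ and $Y=0$.

Under $\mu_\theta$, the block is uniform, and the environment independently has one of three types.

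- *Signal*, with probability $\eta$. The bits $\xi_x$ are independent, and $\xi_x=\theta_x$ with probability $1/2+\gamma$.
- *Diffuse*, with probability $\delta'$. The covariates are as above, but $Y$ is always uniform and independent of $X$.
- *Decoy*, otherwise. The bits are independent and fair.

We choose $\eta,\gamma,\delta'$ and the noise levels below. Every environment has $1+\chi^2(P_X\|\bar P_X)=1-h+hB\le\kappa$.

Draw $\theta$ uniformly. From now on, probabilities include this draw, and $\ell$ denotes the average length of a valid procedure. We will ensure $F(C_\theta)\le\delta$, so that $\ell^\star=0$ and it suffices to bound $\ell$ from below.

We need two elementary facts. First, the coverage probability in a diffuse environment equals the expected length there. By Markov's inequality,

$$
\mathbb P(\text{the test environment is diffuse and coverage fails})\ge\delta'-\frac\ell{1-\alpha}.\tag{5}
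$$

Second, for an interval $I$ and $y\in\{0,1\}$,

$$
1\{y\notin I\}\ge\big|y-1\{1\in I\}\big|-1\{I=[0,1]\}.\tag{6}
$$

**Lemma 6.** *Suppose $\gamma\le1/8$ and $\eta\gamma^2\le\Delta/256$. Condition on the type, block and covariates of the test environment. For each cell $x$, every $[0,1]$-valued function $s$ of the observed data and independent randomness satisfies $\mathbb E|s-\theta_x|\ge1/4$.*

*Proof.* Condition also on the types, blocks, noise levels and covariates of all environments. These are independent of $\theta$. The only remaining information about $\theta_x$ is one bit $\xi_x$ from each signal environment that has a labeled observation at $x$. Let $N_x$ count these bits.

Each bit has Kullback–Leibler divergence at most $16\gamma^2$ between the two values of $\theta_x$. By Pinsker's inequality, the conditional risk is at least $\frac12(1-\sqrt{8\gamma^2N_x})$.

The test environment contributes at most one bit, and each training environment has at most $2n$ observations. Hence

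$$
\mathbb EN_x\le1+\eta m\min\Big\{\frac1B,\frac{2n}{BM}\Big\}\le1+\frac{4\eta mq}d\le1+\frac{4\eta}\Delta .
$$

So $8\gamma^2\mathbb EN_x\le1/4$, and Jensen's inequality finishes the proof. ∎

For a fresh signal bit and fixed $s\in[0,1]$, we also have

$$
\mathbb E\big[|\xi_x-s|\,\big|\,\theta\big]=\tfrac12-\gamma+2\gamma|\theta_x-s|.\tag{7}
$$

### C.2 Proof of Theorem 3(a)

For a large constant $A=A(\alpha,\delta)$, put

$$
\eta=\max\{c_0\Delta^{1/3},\sqrt{AL/q}\},\qquad\gamma=\sqrt{c_0^3\Delta/\eta},\qquad\varepsilon=4e^{-q\eta^2/8}.
$$

If $A_0\ge A/c_0^2$, then $c_0m^{-1/2}\le\gamma\le\eta\le c_0$, and Lemma 6 applies. Since $\varepsilon\le4(em)^{-A/8}$, we can choose $A$ so that $\varepsilon\le h\gamma/24$. Also $\gamma\gtrsim r_0/L^{1/4}$.

Signal environments draw $\nu$ uniformly from $[\nu_0-\eta,\nu_0+\eta]$, independently of everything else. Decoys have $\nu=\nu_0-\eta$.

Condition on the returned band. Since $k=0$, it is independent of the test environment given $\theta$. Let $s_x=\mathbb P_U(1\in\widehat C(x,U))$, and let $\ell_b$ be the band's expected length when the block is $b$. By (6), its miss probability in a signal or decoy environment is at least

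$$
\nu+\frac h2+z-\ell_b,\qquad\text{where}\quad z=\frac hM\sum_{x\in\text{block }b}\Big(|\xi_x-s_x|-\frac12\Big).\tag{8}
$$

For $C_\theta$ this holds with equality and $\ell_b=0$. In signal environments, (7) and Lemma 6 give $\mathbb Ez\ge-h\gamma/2$ for the procedure, while $\mathbb Ez=-h\gamma$ for $C_\theta$.

Let $\beta$ be the $(\lfloor\alpha n\rfloor+1)$st smallest of $n$ independent uniforms. A band with miss probability $p$ fails with probability $\mathbb P(\beta<p)$. Put $y=z+\alpha-\beta$.

Given the band, $\theta$ and $b$, the mean of $z$ is at most $h\gamma\le\eta/2$ in absolute value. Hoeffding's inequality for $z$ and for $\beta$, each at deviation $\eta/4$, gives $\mathbb P(|y|\ge\eta)\le\varepsilon$. This holds for both signals and decoys. In particular, $C_\theta$ fails on a decoy with probability $\mathbb P(y>\eta)\le\varepsilon$.

The probability $F(C_\theta)$ does not depend on $\theta$ and is continuous in $\delta'$. It is at most $\eta+\varepsilon\le\delta$ when $\delta'=0$, and at least $\delta$ when $\delta'=\delta$. Choose $\delta'$ so that $F(C_\theta)=\delta$.

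Now average over $\nu$. The failure probability in a signal environment is at least $\mathbb E\psi(y-\ell_b)$, with equality for $C_\theta$, where

$$
\psi(y)=\min\Big\{1,\Big(\frac12+\frac y{2\eta}\Big)_+\Big\}.
$$

The function $\psi$ is $1/(2\eta)$-Lipschitz. Since $|y|\le2$, the value $\psi(y)$ differs from $1/2+y/(2\eta)$ by at most $1\{|y|\ge\eta\}/\eta$. So in signal environments the procedure's failure probability exceeds that of $C_\theta$ by at least

$$
\frac{h\gamma/2-\ell-4\varepsilon}{2\eta}.
$$

Multiply by $\eta$ and add the other two types, using (5). Validity gives

$$
0\ge F(\widehat C)-F(C_\theta)\ge\frac{h\gamma}4-\frac\ell2-3\varepsilon-\frac\ell{1-\alpha}.
$$

Since $3\varepsilon\le h\gamma/8$, we conclude that $\ell\gtrsim\gamma$. ∎

### C.3 Proof of Theorem 3(b)

Put $\gamma=c_1r_k$, where $c_1\le c_0$ is a small constant chosen before $A_0$. There are two cases.

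- If $r_k=\sqrt\Delta$, set $\eta=c_0$.
- Otherwise $r_k\le\min\{\Delta^{1/3},k^{-1/2}\}$, and we set $\eta=\gamma$.

Lemma 6 applies in both cases. Signals have $\nu=\nu_0+7h\gamma/8$, decoys have $\nu=\nu_0-h\gamma/8$, and $\delta'=\delta-\eta h/40$.

*The band $C_\theta$ is valid.* Its mean miss probability is $\alpha-h\gamma/8$ under both signals and decoys. Apply Hoeffding's inequality to the bits and then to the sample, each at deviation $h\gamma/16$. Its miss probability and its miss fraction are then both at most $\alpha$, except with probability $2e^{-qh^2\gamma^2/128}$.

For large $A_0$ this probability is at most $\eta h/40$, because $q\gamma^2\ge c_1^2A_0L$ and $\eta\ge c_1m^{-1/2}$. Hence $F(C_\theta)\le\delta$, and also $\ell_\infty^\star(\mu_\theta)=0$.

*The procedure fails on signals unless it uses length.* Let $\mathcal O$ comprise the training data, the pilot, the test covariates and the procedure's randomness. It determines the intervals $I_1,\dots,I_n$. Put $s_j=1\{1\in I_j\}$ and $\bar\ell=\frac1n\sum_j\lambda(I_j)$. Condition on a signal test environment, and define

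$$
\begin{aligned}
T&=\tfrac1n\textstyle\sum_j\big[1\{j\text{ noisy}\}+1\{X_j\ne0\}\,|\xi_{X_j}-s_j|\big],\\
G&=\tfrac1n\textstyle\sum_j\big[1\{j\text{ noisy},\,Y_j\in I_j\}+1\{X_j\ne0,\,I_j=[0,1]\}\big],\\
V&=\tfrac1n\textstyle\sum_j1\{X_j\ne0\}\,|\theta_{X_j}-s_j|.
\end{aligned}
$$

By (6), the miss fraction is at least $T-G$. Also $\mathbb E[G\mid\mathcal O]\le\bar\ell$. Lemma 6 gives $\mathbb EV\ge h/4$. Since $V\le1$, it follows that $\mathbb P(V\ge h/8)\ge h/8$.

We claim that

$$
\mathbb E\big|T-(\alpha-h\gamma/8+2\gamma V)\big|\le3q^{-1/2}+k/q.\tag{9}
$$

The centering equals $\nu+(1/2-\gamma)h+2\gamma V$. The fractions of noisy points and of points in cells each have mean absolute deviation at most $1/(2\sqrt n)$. It remains to compare each $|\xi_{X_j}-s_j|$ with the right side of (7).

Cells that appear in the pilot contribute at most $k/M$ in expectation. Given $(\mathcal O,\theta)$, the other cells give independent centered terms. If $n_x$ counts the test points at $x$, their total variance is at most $\sum_x(n_x/n)^2$, whose mean is at most $1/n+1/M\le2/q$. This proves (9).

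For large $A_0$, Markov's inequality shows that the deviation in (9) exceeds $h\gamma/16$ with probability at most $h/40$. So $T\ge\alpha+h\gamma/16$ with probability at least $h/10$. On that event, coverage requires $G\ge h\gamma/16$. Given $\mathcal O$, the latter event has probability at most

$$
\varphi=\min\{1,16\bar\ell/(h\gamma)\}.
$$

The failure probability on signals is thus at least $h/10-\mathbb E[\varphi\mid\text{signal}]$. Validity and (5) give

$$
\eta\Big(\frac{3h}{40}-\mathbb E[\varphi\mid\text{signal}]\Big)\le\frac\ell{1-\alpha}.\tag{10}
$$

If $\eta=c_0$, then $\mathbb E[\varphi\mid\text{signal}]\lesssim\ell/\gamma$, and (10) gives $\ell\gtrsim\gamma$.

*The pilot cannot single out rare signals.* In the second case we compare signals with decoys. Given $\theta$ and $b$, the laws of $\mathcal O$ under the two types differ only in the pilot responses.

A response at $0$ is noisy with probability $\nu/(1-h)\in[h,1-h]$, and this probability differs by $O(\gamma)$ between the types. A response at a new cell is a bit of bias $\gamma$ or a fair bit. A repeated cell adds nothing. The Kullback–Leibler divergence is therefore $O(k\gamma^2)=O(c_1^2)$.

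For small $c_1$, Pinsker's inequality bounds the total variation distance by $h/40$. Decoys have probability at least $(1-\delta)/2$, so

$$
\mathbb E[\varphi\mid\text{signal}]\le\frac h{40}+\frac{32\,\ell}{(1-\delta)h\gamma}.
$$

With $\eta=\gamma$, inequality (10) again gives $\ell\gtrsim\gamma$. ∎

### C.4 Proof of Proposition 2

For the lower bound, use only signal environments, with $\eta=1$, $\gamma=\sqrt\Delta/16$ and $\nu=\nu_0+h\gamma$. Then $C_\theta$ has marginal miss probability $\alpha$. By (7), (8) and Lemma 6, the procedure's miss probability is at least $\alpha+h\gamma/2-\ell$. So $\ell\ge h\gamma/2$.

For the upper bound, minimize $\widehat\ell_1(C)+(\widehat Pp_C-\alpha)_+/\alpha$ over $\mathcal C^+$ to within $1/m$. By Lemma 1, symmetrization and (2), the expected supremum distance between this criterion and its population version is $O(\sqrt\Delta)$.

Now calibrate on $D_3$ as in Algorithm 1, with the miss fraction in place of the failure indicator and $\alpha$ in place of $\delta$. The argument of Appendix A gives marginal coverage. The last step of Appendix B.5 gives excess length $O(\sqrt\Delta)$. ∎

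## Appendix D. Consistency proofs

### D.1 Proof of Theorem 4

(a) Fix a countable algebra generating the Borel sets of $\mathcal X$. Enumerate the bands that are constant on the pieces of a finite partition from this algebra and have rational endpoints. Let $\mathcal C_n$ contain the first $n$ of them. Taking $d=n$ gives $\Delta\le2\kappa/m$, so $r_k\lesssim r$.

Let $C$ satisfy the constraint in $\ell^\star_\infty$, and let $u\in(0,1)$. Round its endpoints outward to a finite rational grid of mesh at most $u$. Some enumerated band $C'$ agrees with the rounded band outside a set of $\bar P_X$-measure at most $\alpha u^2$. By Markov's inequality, this set has $P_X$-measure at most $\alpha u$ in all but a fraction $u$ of the environments.

Let $C^\circ$ inflate $C'$ by $u$. Then $\ell(C^\circ)\le\ell(C)+4u$. With $\mu$-probability at least $1-\delta-u$, its miss probability is at most $\alpha(1+u)(1-u)<\alpha$. The law of large numbers gives

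$$
\limsup_{n\to\infty}J(C^\circ)\le\ell(C)+4u+u/\delta.
$$

Apply Theorem 2, let $u\to0$, and take the infimum over $C$.

(b) Use Appendix C.3 with $d=\lceil2\kappa A_0(mL+k\sqrt m)\rceil$ and $n\ge d$. The condition of Theorem 3(b) holds, $\Delta=\min\{1,2\kappa/m\}$, and $r_k\asymp r$. The finitely many laws $\mu_\theta$ do not depend on $n$, and each has $\ell^\star_\infty=0$. For each $n$, one of them forces length $\gtrsim r$. Hence one of them does so for infinitely many $n$. ∎

### D.2 Proof of Proposition 3

Use the covariates of Appendix C.1 with a single cell $x$ and noise level $\nu_0$. At the cell, $Y\in\{0,1\}$. For $\theta\in\{0,1\}$, define $\mu_\theta$ as follows. In a fraction $1-\delta/2$ of the environments,

$$
P(Y=\theta\mid X=x)=\frac1{2-\delta}\ge\frac12+\frac\delta4 .
$$

In the remaining environments this probability is zero.

Both laws pool to a fair bit at $x$. Under $\mu_\theta$, the band $C_\theta$ has miss probability below $\alpha$ in a fraction $1-\delta/2$ of the environments. So $\ell^\star_\infty(\mu_\theta)=0$.

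The intervals $C_\tau(x)$ of a nested family are ordered by inclusion. Hence, for one value of $\theta$, each of them that contains $\theta$ also contains $1-\theta$. Work under that $\mu_\theta$.

A member with $C_\tau(x)=[0,1]$ has size at least $h$. Any other member omits $\theta$. Its miss probability is then at least $\alpha+h\delta/4-\ell(C_\tau)$ in a fraction $1-\delta/2>\delta$ of the environments. Every member that satisfies the constraint therefore has size at least $h\delta/4$. ∎

## References

1. Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.
2. Alon, N., Fernandez de la Vega, W., Kannan, R. and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.* 67.
3. Angelopoulos, A., Bates, S., Fisch, A., Lei, L. and Schuster, T. (2024). Conformal risk control. *ICLR*.
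4. Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
5. Bartlett, P. (1998). The sample complexity of pattern classification with neural networks. *IEEE Trans. Inform. Theory* 44.
6. Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
7. Duchi, J., Gupta, S., Jiang, K. and Sur, P. (2024). Predictive inference in multi-environment scenarios. arXiv:2403.16336.
8. Dunn, R., Wasserman, L. and Ramdas, A. (2023). Distribution-free prediction sets for two-layer hierarchical models. *J. Amer. Statist. Assoc.* 118.
9. Dwork, C., Hu, L. and Shao, H. (2025). How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704.
10. Eastwood, C., Robey, A., Singh, S., von Kügelgen, J., Hassani, H., Pappas, G. and Schölkopf, B. (2022). Probable domain generalization via quantile risk minimization. *NeurIPS*.
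11. Kaas, R. and Buhrman, J. (1980). Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34.
12. Lam, H. and Qian, H. (2019). Combating conservativeness in data-driven optimization under uncertainty: A solution path approach. arXiv:1909.06477.
13. Lauer, F. (2023). Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891.
14. Lee, Y., Barber, R. F. and Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.
15. Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *J. Roy. Statist. Soc. B* 76.
16. Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
17. Mallick, S., Tchetgen Tchetgen, E., Dobriban, E. and Lee, Y. (2026). Generalized hierarchical conformal prediction. arXiv:2608.15500.
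18. Park, S., Dobriban, E., Lee, I. and Bastani, O. (2022). PAC prediction sets for meta-learning. *NeurIPS*.
19. Scott, C. and Nowak, R. (2006). Learning minimum volume sets. *J. Mach. Learn. Res.* 7.
20. Tsibulsky, R., Nevo, D. and Shalit, U. (2025). Set valued predictions for robust domain generalization. *ICML*.
21. van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
22. Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
23. Yang, Y. and Jin, Y. (2026). Multi-distribution robust conformal prediction. *ICML*; arXiv:2601.02998.
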